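\documentclass[oneside]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Exact threshold and sharp error of randomized ALS]
{Randomized Alternating Least Squares with Bernoulli Tensors:
The Exact Oversampling Threshold and the Sharp Error of One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Canonical tensors; Alternating least squares; Khatri-Rao
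sketch; Smallest singular value; Small-ball probability}

\begin{abstract}
A step of the randomized alternating least squares (ALS) algorithm of
Reynolds, Doostan and Beylkin projects a least squares problem with $r$
unknowns onto $m$ rank-one tensors, each a product of $q$ vectors of
random signs. This paper determines the worst-case accuracy of that
step. The method has a sharp threshold at $m=2^{q-1}r$. Below it the
projected matrix can lose rank. Above it, on every $r$-dimensional
subspace, the smallest singular value is at least a constant multiple of
$\sqrt{m}-\sqrt{2^{q-1}r}$. The relative excess of the squared residual
is bounded from above and below, as a function of $r$, $m$ and the
failure probability, by expressions that agree up to factors depending
only on $q$. At a fixed small failure probability it has order
$rm/(m-2^{q-1}r)^{2}$. The threshold is also identified for every other
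sub-Gaussian distribution of the entries, and independent uniform entries
are shown to give the lowest threshold available from a finite alphabet.
\end{abstract}

\maketitle

\section{Introduction}

A tensor with $d$ directions is stored in canonical format as a sum of
$r$ rank-one terms. Arithmetic in this format inflates the number of
terms, and the usual tool for bringing it back down is alternating least
squares (ALS) \cite{BM05,KB09}. An ALS step freezes $q=d-1$ directions
and solves a least squares problem for the remaining one. The matrix $A$
of that problem has $r$ columns and $M_{1}\cdots M_{q}$ rows, where the
$M_{i}$ are the sizes of the frozen directions. It is too large to form,
and its normal equations can be badly conditioned.

Reynolds, Doostan and Beylkin \cite{RDB} proposed to multiply the problem
by $R^{T}$, where the $m$ columns of $R$ are independent tensor products
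of vectors of random signs. Such an $R$ is now called a Khatri-Rao
sketch. Their main accuracy result \cite[Theorem 12]{RDB} assumes that
the projection preserves rank, and bounds the ratio of the resulting
residual to the optimal one by
\begin{equation}
\frac{1+C_{K}\sqrt{(r+1)/m}+s/\sqrt{m}}
     {1-C_{K}\sqrt{(r+1)/m}-s/\sqrt{m}}\label{eq:RDB}
\end{equation}
with probability at least $1-2\exp(-c_{K}s^{2})$. Here $K$ is a
sub-Gaussian norm that can grow polynomially with the sizes $M_{i}$ (see
Remark~\ref{rem:K}). They observe that signs may give a singular matrix
when $m/r$ is too small, and they leave open the choice of distribution.

Later work removed the dependence on the $M_{i}$. To compare results, fix
$q$ and ask for a squared residual within a factor $1+\varepsilon$ of the
optimum with probability $1-e^{-t}$. Subspace embedding and regression
bounds for Khatri-Rao sketches appear in \cite{Ahle,CJ21,BGKL,SVB}. The
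recent embedding theorem of Beretta and Musco \cite{BM26} shows that
$m=\mathcal{O}(r\varepsilon^{-2}(t+\log(r/\varepsilon))^{q+1})$ is
enough. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} control only the
smallest singular value, and obtain a constant approximation factor with
constant probability from $C^{q}r$ projections. They also show that for
finitely supported entries the ratio $m/r$ cannot be independent of $q$;
see \cite{MSW} for a related obstruction. One can combine the lower tail
bound of Oliveira \cite{Oli} with the moment bounds of Ahle et al.\
\cite{Ahle}, through the argument of Sarl\'os \cite{Sar}, to reach
$m=\mathcal{O}(rt/\varepsilon+t^{q}\sqrt{r/\varepsilon})$. This has the
right order $r/\varepsilon$ when $t$ is fixed. None of these bounds
locates the ratio $m/r$ at which the method starts to work, or describes
the error near that ratio, or gives the right joint dependence on $r$ and
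$t$. For an unstructured Gaussian projection, in contrast, the mean
relative excess of the squared residual is known to be exactly
$r/(m-r-1)$; see \cite{EW26} and the references there.

We settle these three questions for the projections used in \cite{RDB}.
Let $q\ge2$ and suppose $p=m-2^{q-1}r$ is positive. We prove that for
$1\le t\le c\,p^{2}/m$, with probability at least $1-e^{-t}$, the
projected matrix has full rank and the relative excess of the squared
residual is at most
\begin{equation}
C\,\frac{m}{p^{2}}\left(r+t+t^{q}
\min\left\{1,\frac{(r+t)\,t^{q-1}}{m}\right\}\right),\label{eq:main}
\end{equation}
where $c$ and $C$ depend only on $q$ (Theorem~\ref{thm:main}). The
constant $2^{q-1}$ cannot be lowered, the range of $t$ is optimal up to a
constant (Lemma~\ref{lem:rank}), and \eqref{eq:main} is attained up to a
constant throughout that range once $t$ exceeds a constant
(Theorem~\ref{thm:lower}). In particular, for $\varepsilon\le1$ the
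number of projections that is necessary and sufficient has order
\begin{equation}
m_{*}=\frac{r+t}{\varepsilon}+\min\left\{\frac{t^{q}}{\varepsilon},
\sqrt{\frac{(r+t)\,t^{2q-1}}{\varepsilon}}\right\}.\label{eq:mstar}
\end{equation}

The threshold comes from a small-ball inequality. A fixed tensor can be
orthogonal to a product of $q$ sign vectors with probability $1-2^{-q}$,
which suggests a threshold of $2^{q}r$. We show that a linear map of
large stable rank always saves one of the $q$ factors of two. A
leave-one-out recursion turns this into a bound on the trace of a
resolvent. The barrier method of Batson, Spielman and Srivastava
\cite{BSS}, in the randomized form of Srivastava and Vershynin \cite{SV}
(see also Yaskov \cite{Yas}), then lifts the last few singular values.
The use of small-ball estimates to bound smallest singular values is well
established \cite{KM,CEMT}; the point here is to lose no constant factor
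in $m$.

Section~\ref{sec:background} sets up the problem and lists the
probabilistic tools. Section~\ref{sec:analysis} proves the upper bounds.
The examples of Section~\ref{sec:examples} give the matching lower bounds
and treat other distributions. Section~\ref{sec:discussion} discusses the
scope of the results, and Appendix~A contains the proofs of three
auxiliary lemmas.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

We write $\nm{\cdot}$ for the Euclidean norm of a vector and the spectral
norm of a matrix, $\nm{\cdot}_{F}$ for the Frobenius norm, and
$\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product. The
pseudo-inverse of $H$ is $H^{\dagger}$. For a matrix with $r$ columns,
$\sigma_{\min}$ is the $r$-th singular value, which may be zero. The
Kronecker and Khatri-Rao products are denoted by $\otimes$ and $\odot$.

Throughout, $q\ge2$ and $M=M_{1}\cdots M_{q}$. The matrices
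$R_{i}\in\RR^{M_{i}\times m}$ are independent and have i.i.d.\ entries
with a common distribution, and $R=R_{1}\odot\dots\odot R_{q}$. (The
number $m$ is called $r'$ in \cite{RDB}.) The columns
$v_{1},\dots,v_{m}$ of $R$ are independent copies of
\[
v=\xi_{1}\otimes\dots\otimes\xi_{q},\qquad\xi_{i}\in\RR^{M_{i}}.
\]
The letter $\xi$ denotes a vector of any length with i.i.d.\ entries from
the same distribution. Positive constants $c,C$ may change from line to
line. They depend only on $q$, on the distribution, and on the parameter
$\theta$ of Definition~\ref{def:adm}. For signs they depend on $q$ alone.

\subsection{The randomized least squares step}

Fix $A\in\RR^{M\times r}$ of rank $r$ and $W\in\RR^{M\times N}$. In ALS,
$A$ is the Khatri-Rao product of the frozen factor matrices and $W$ has
one column for each index of the direction being updated. The setting of
\cite[Theorem 12]{RDB} is that of a general $A$ and a single column
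$W=b$. Let $X_{*}$ minimize $\nm{AX-W}_{F}$ and let $\hat{X}$ minimize
$\nm{R^{T}(AX-W)}_{F}$. We study the \emph{excess}
\[
\Ex=\frac{\nm{A\hat{X}-W}_{F}^{2}}{\nm{AX_{*}-W}_{F}^{2}}-1.
\]
If $\rank(R^{T}A)<r$, the projected problem has minimizers with
arbitrarily large residual, and we set $\Ex=\infty$. If the rank is $r$
and $AX_{*}=W$, then $\hat{X}=X_{*}$ and we set $\Ex=0$.

Let the columns of $Q\in\RR^{M\times r}$ be an orthonormal basis of the
range of $A$. Let $E=(W-AX_{*})/\nm{W-AX_{*}}_{F}$, with $E=0$ if
$AX_{*}=W$. Then $Q^{T}E=0$. Put
\[
x_{i}=Q^{T}v_{i},\qquad y_{i}=E^{T}v_{i},\qquad
G=\sum_{i=1}^{m}x_{i}x_{i}^{T}=(R^{T}Q)^{T}(R^{T}Q).
\]
When $G$ is invertible,
$A(\hat{X}-X_{*})=\nm{W-AX_{*}}_{F}\,Q(R^{T}Q)^{\dagger}R^{T}E$, and the
Pythagorean theorem gives
\begin{equation}
\Ex=\frac{\nm{A(\hat{X}-X_{*})}_{F}^{2}}{\nm{AX_{*}-W}_{F}^{2}}
=\Big\Vert G^{-1}\sum_{i=1}^{m}x_{i}y_{i}^{T}\Big\Vert_{F}^{2}.
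\label{eq:excess}
\end{equation}
For any set of indices $J$, apply $(R^{T}Q)^{\dagger}$ to the matrix
obtained from $R^{T}E$ by setting the rows outside $J$ to zero. This
shows that
\begin{equation}
\Big\Vert G^{-1}\sum_{i\in J}x_{i}y_{i}^{T}\Big\Vert_{F}^{2}
\le\nm{G^{-1}}\sum_{i\in J}\nm{y_{i}}^{2}.\label{eq:selfnorm}
\end{equation}

\subsection{Definitions and probabilistic tools}

For a random variable $Z$ let $\nm{Z}_{L_{s}}=(\EE|Z|^{s})^{1/s}$. We
call $Z$ sub-Gaussian if its sub-Gaussian norm
$\sup_{s\ge1}s^{-1/2}\nm{Z}_{L_{s}}$ is finite.

\begin{rem}\label{rem:K}
The number $K$ in \eqref{eq:RDB} is the largest sub-Gaussian norm of
$\ip{z}{v}$ over unit vectors $z$ in the range of $[A\ b]$. Suppose the
entries are signs and $z$ is the normalized vector of ones. With
$s=\sum_{i}M_{i}$, we have $\ip{z}{v}=\sqrt{M}$ with probability at least
$2^{-s}$. Hence $K^{2}\ge M/(4\sum_{i}M_{i})$ whenever this rank-one
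tensor lies in the range.
\end{rem}

\begin{defn}\label{def:adm}
Let $0<\theta<1$. A distribution is \emph{$\theta$-admissible} if it is
sub-Gaussian with mean zero and variance one, and there is $a>0$ such
that
\[
\PP\{|\ip{u}{\xi}|\ge a\}\ge\theta
\]
for all unit vectors $u$ of all lengths. Given $\theta$, we put
\begin{equation}
\rho=\theta^{q-1},\qquad p=m-r/\rho.\label{eq:p}
\end{equation}
\end{defn}

For such entries $\EE vv^{T}=I$, so $\EE x_{i}x_{i}^{T}=I$ and
$\EE x_{i}y_{i}^{T}=0$. The next lemma is proved in Appendix~A; its first
part is well known.

\begin{lem}\label{lem:adm}
(a) Random signs are $\frac12$-admissible.

(b) For a sub-Gaussian distribution with mean zero and variance one, let
$\theta_{0}$ be the infimum of $\PP\{\ip{u}{\xi}\ne0\}$ over nonzero
vectors $u$ of all lengths. Then $\theta_{0}>0$, and the distribution is
$\theta$-admissible for all $0<\theta<\theta_{0}$.
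\end{lem}

Thus for signs we take $\rho=2^{1-q}$ and $p=m-2^{q-1}r$. We quote two
concentration inequalities. The second is a standard consequence of
Talagrand's inequality in Bousquet's form.

\begin{thm}[{\cite[Theorem 2.1]{RV}}]\label{thm:HW}
Let $\xi$ have i.i.d.\ sub-Gaussian entries with mean zero and variance
one. For every matrix $T\ne0$ and $s\ge0$,
\[
\PP\big\{\big|\,\nm{T\xi}-\nm{T}_{F}\big|>s\big\}
\le2\exp(-cs^{2}/\nm{T}^{2}),
\]
where $c>0$ depends only on the sub-Gaussian norm of the entries.
\end{thm}

\begin{thm}[\cite{Bou}]\label{thm:Tal}
Let $Z_{1},\dots,Z_{m}$ be i.i.d.\ random elements of a Euclidean space
with $\nm{Z_{i}}\le U$ and $\EE\ip{Z_{i}}{w}^{2}\le\sigma^{2}$ for all
unit $w$. For $t>0$, with probability at least $1-e^{-t}$,
\[
\Big\Vert\sum_{i=1}^{m}(Z_{i}-\EE Z_{i})\Big\Vert
\le C\Big(\sqrt{m\,\EE\nm{Z_{1}}^{2}}+\sigma\sqrt{mt}+Ut\Big),
\]
where $C$ is an absolute constant.
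\end{thm}

We also need a weak form of the known moment estimates for chaoses
\cite{Lat,BKW}, and a standard type of bound for sums with stretched
exponential tails. Short proofs of both are in Appendix~A.

\begin{lem}\label{lem:moment}
If the entries are sub-Gaussian with mean zero and variance one, then for
every matrix $T$ with $M$ columns and every $s\ge2$,
\[
\big(\EE\nm{Tv}^{s}\big)^{1/s}
\le Cs^{(q-1)/2}\big(\nm{T}_{F}+\sqrt{s}\,\nm{T}\big).
\]
\end{lem}

\begin{lem}\label{lem:levels}
Let $\ell_{1},\dots,\ell_{m}\ge0$ be independent with
$\PP\{\ell_{i}>s\}\le8e^{-s}$ for all $s\ge0$. Let $\alpha\ge1$,
$\tau\ge0$ and $t\ge1$. With probability at least $1-2e^{-t}$,
\[
\sum_{i:\,\ell_{i}>\tau}\ell_{i}^{\alpha}
\le C_{\alpha}\big(me^{-\tau/4}+t\,(t+\log(8m))^{\alpha-1}\big).
\]
\end{lem}

\section{Analysis of the randomized ALS step}\label{sec:analysis}

In this section the entries are $\theta$-admissible, $\rho$ and $p$ are
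given by \eqref{eq:p}, and $p>0$.

\subsection{Small-ball estimates for rank-one random tensors}

For an arbitrary linear map, each factor of $v$ costs a factor $\theta$
in probability.

\begin{lem}\label{lem:sb}
There is $a_{1}\in(0,\frac12]$ such that for every $j\ge1$ and every
matrix $T$ of compatible size,
\[
\PP\big\{\nm{T(\xi_{1}\otimes\dots\otimes\xi_{j})}
\ge a_{1}^{j}\nm{T}_{F}\big\}\ge\theta^{j}.
\]
\end{lem}

\begin{proof}
Let $j=1$ and $T\ne0$. Since $\theta<1$, Theorem~\ref{thm:HW} provides a
constant $k_{0}$ such that $\PP\{\nm{T\xi}\ge\nm{T}_{F}/2\}\ge\theta$
whenever $\nm{T}_{F}^{2}\ge k_{0}\nm{T}^{2}$. If this condition fails,
let $u$ be a leading right singular vector of $T$. Then
$\nm{T\xi}\ge\nm{T}\,|\ip{u}{\xi}|\ge ak_{0}^{-1/2}\nm{T}_{F}$ with
probability at least $\theta$. Take $a_{1}=\min\{1/2,ak_{0}^{-1/2}\}$.

For $j\ge2$ and $z\in\RR^{M_{1}}$, let $T_{z}$ be the matrix of the map
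$w\mapsto T(z\otimes w)$. The linear map $z\mapsto T_{z}$ has Frobenius
norm $\nm{T}_{F}$. By the case $j=1$,
$\nm{T_{\xi_{1}}}_{F}\ge a_{1}\nm{T}_{F}$ with probability at least
$\theta$. Condition on $\xi_{1}$ and use induction.
\end{proof}

The following lemma saves one factor $\theta$ when the stable rank
$\nm{T}_{F}^{2}/\nm{T}^{2}$ is large. The proof rests on a dichotomy.
Either contraction with the first factor almost never makes $T$ small, or
it leaves, with probability about $\theta$, a substantial part whose
stable rank is still large.

\begin{lem}\label{lem:free}
There are constants $a_{0}\in(0,1]$ and $C_{0}\ge1$ such that for all
$k\ge1$ and all $T$ with $\nm{T}_{F}^{2}\ge k\nm{T}^{2}$,
\[
\PP\{\nm{Tv}\ge a_{0}\nm{T}_{F}\}\ge\theta^{q-1}-C_{0}/k.
\]
\end{lem}

\begin{proof}
Put $a_{2}=a_{1}/3$. We claim that there is $c_{0}>0$ such that for all
$j\ge1$, $s\ge a_{2}^{-4}$ and $T$ with
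$\nm{T}_{F}^{2}\ge s^{4j}\nm{T}^{2}$,
\begin{equation}
\PP\big\{\nm{T(\xi_{1}\otimes\dots\otimes\xi_{j})}
\ge a_{2}^{j}\nm{T}_{F}\big\}\ge\theta^{j-1}-2je^{-c_{0}s}.
\label{eq:claim}
\end{equation}
The lemma follows with $j=q$, $s=k^{1/(4q)}$ and $a_{0}=a_{2}^{q}$. The
values of $k$ for which $s<a_{2}^{-4}$ are covered by enlarging $C_{0}$.

For $j=1$, \eqref{eq:claim} follows from Theorem~\ref{thm:HW}. Let
$j\ge2$ and normalize $\nm{T}_{F}=1$, so that $\nm{T}\le s^{-2j}$. Write
$\xi=\xi_{1}$ and $v'=\xi_{2}\otimes\dots\otimes\xi_{j}$. With $T_{z}$ as
in the previous proof, define $S$ by
\[
z^{T}Sz'=\ip{T_{z}}{T_{z'}}.
\]
Then $S$ is positive semidefinite with trace one. Let $P$ be its spectral
projection onto the eigenvalues larger than $1/s$.

\emph{Case 1: $\tr(SP)<1/2$.} The matrix $S^{1/2}(I-P)$ has Frobenius
norm at least $1/\sqrt{2}$ and spectral norm at most $s^{-1/2}$. By
Theorem~\ref{thm:HW},
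\[
\nm{T_{\xi}}_{F}=\nm{S^{1/2}\xi}\ge\nm{S^{1/2}(I-P)\xi}\ge1/2
\]
with probability at least $1-2e^{-c_{0}s}$. Given such a $\xi$,
Lemma~\ref{lem:sb} yields $\nm{T_{\xi}v'}\ge a_{1}^{j-1}/2\ge a_{2}^{j}$
with probability at least $\theta^{j-1}$. This proves \eqref{eq:claim}.

\emph{Case 2: $\tr(SP)\ge1/2$.} Let $H=T_{P\xi}$. We have
\[
\nm{H}\le s^{-2j}\nm{P\xi},\qquad
\nm{H}_{F}^{2}=\xi^{T}SP\xi\ge\nm{P\xi}^{2}/s,\qquad
\ip{T_{\xi}}{H}=\nm{H}_{F}^{2}.
\]
Apply Lemma~\ref{lem:sb} to $S^{1/2}P$ and Theorem~\ref{thm:HW} to
$S^{1/2}$. With probability at least $\theta-2e^{-c_{0}s}$,
\begin{equation}
\nm{H}_{F}\ge a_{1}/\sqrt{2}\ge2a_{2}\qquad\text{and}\qquad
\nm{T_{\xi}}_{F}^{2}\le s.\label{eq:good}
\end{equation}
Fix $\xi$ satisfying \eqref{eq:good} and put $U=H/\nm{H}_{F}$. Then
$\nm{U}\le s^{1/2-2j}$ and $\ip{T_{\xi}}{U}\ge2a_{2}$. Split the singular
value decomposition as $T_{\xi}=T'+T''$, where $T'$ collects the singular
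values larger than $\sigma=s^{3/2-2j}/a_{2}$. These singular values sum
to at most $\nm{T_{\xi}}_{F}^{2}/\sigma\le s/\sigma$, and therefore
$\ip{T'}{U}\le(s/\sigma)\nm{U}\le a_{2}$. It follows that
\[
\nm{T''}_{F}\ge\ip{T''}{U}\ge a_{2},\qquad
\frac{\nm{T''}_{F}^{2}}{\nm{T''}^{2}}\ge\frac{a_{2}^{2}}{\sigma^{2}}
=a_{2}^{4}s^{4j-3}\ge s^{4(j-1)}.
\]
The ranges of $T'$ and $T''$ are orthogonal, so
$\nm{T_{\xi}v'}\ge\nm{T''v'}$. By induction, $\nm{T''v'}\ge a_{2}^{j}$
with conditional probability at least $\theta^{j-2}-2(j-1)e^{-c_{0}s}$.
Together with the probability of \eqref{eq:good}, this gives
\eqref{eq:claim}.
\end{proof}

\subsection{Bounding the smallest singular value}

We use the rows of $R^{T}Q$ in two batches. The first batch, of size
$m_{1}=m-\lfloor p/2\rfloor$, controls the trace of a resolvent. Put
\[
G'=\sum_{i=1}^{m_{1}}x_{i}x_{i}^{T},\qquad
\varphi=\frac{8m}{a_{0}^{2}\rho p}.
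\]

\begin{lem}\label{lem:resolvent}
Let $z_{0}\ge8C_{0}m/(\rho p)$ and $\lambda=z_{0}/\varphi$. Then
\[
\PP\{\tr(G'+\lambda I)^{-1}\ge2\varphi\}\le\exp(-z_{0}p/(8m)).
\]
\end{lem}

\begin{proof}
Let $G''=G'-x_{1}x_{1}^{T}$, and define
\[
D=\lambda\tr(G'+\lambda I)^{-1},\quad
D_{1}=\lambda\tr(G''+\lambda I)^{-1},\quad
h_{i}=x_{i}^{T}(G'+\lambda I)^{-1}x_{i}.
\]
Then $\sum_{i\le m_{1}}h_{i}\le r$. With
$T=(G''+\lambda I)^{-1/2}Q^{T}$, the Sherman-Morrison formula gives
\[
h_{1}=\frac{\nm{Tv_{1}}^{2}}{1+\nm{Tv_{1}}^{2}},\qquad
D_{1}-D=\frac{\lambda\,x_{1}^{T}(G''+\lambda I)^{-2}x_{1}}
{1+x_{1}^{T}(G''+\lambda I)^{-1}x_{1}}\in[0,1].
\]
The matrix $T$ is independent of $v_{1}$, and satisfies
$\nm{T}_{F}^{2}=D_{1}/\lambda$ and $\nm{T}^{2}\le1/\lambda$. On the event
$D_{1}\ge z_{0}$ we thus have $\nm{T}_{F}^{2}\ge\varphi$ and
$\nm{T}_{F}^{2}\ge z_{0}\nm{T}^{2}$. On this event Lemma~\ref{lem:free}
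implies
\[
\EE[h_{1}\mid G'']\ge\rho-\frac{C_{0}}{z_{0}}-\frac{1}{a_{0}^{2}\varphi}
\ge\rho\Big(1-\frac{p}{4m}\Big).
\]
Note that $m_{1}\rho(1-p/(4m))\ge\rho(m-3p/4)=r+\rho p/4$.

Now let $z\ge z_{0}$. Since $D$ is a symmetric function of
$x_{1},\dots,x_{m_{1}}$,
\begin{align*}
r\,\PP\{D\ge z\}&\ge m_{1}\EE\big[h_{1}\one\{D\ge z\}\big]
\ge m_{1}\EE\big[h_{1}\one\{D_{1}\ge z+1\}\big]\\
&\ge(r+\rho p/4)\,\PP\{D_{1}\ge z+1\}
\ge(r+\rho p/4)\,\PP\{D\ge z+1\}.
\end{align*}
Because $r+\rho p/4\le\rho m$, this says that
$\PP\{D\ge z+1\}\le(1-p/(4m))\,\PP\{D\ge z\}$. Iterating
$\lfloor z_{0}\rfloor\ge z_{0}/2$ times from $z=z_{0}$ gives
$\PP\{D\ge2z_{0}\}\le\exp(-z_{0}p/(8m))$, which is the assertion.
\end{proof}

The second batch removes the shift $\lambda$. At this stage constant
factors no longer matter, and we can use a barrier step in the style of
\cite{BSS,SV} together with Lemma~\ref{lem:sb}.

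\begin{lem}\label{lem:barrier}
Let $c_{1}=a_{1}^{2q}\theta^{q}/5$ and $\Phi\ge1$. Let
$B\in\RR^{r\times r}$ be positive definite with $\tr B^{-1}\le\Phi$, and
let $x=Q^{T}v$. With probability at least $c_{1}$, the matrix
$B+xx^{T}-(c_{1}/\Phi)I$ is positive definite and its inverse has trace
at most $\Phi$.
\end{lem}

\begin{proof}
Put $\Delta=c_{1}/\Phi$ and $B_{\Delta}=B-\Delta I$. Since
$B\succeq I/\Phi$, we have $B_{\Delta}\succeq B/2$ and
$\tr B_{\Delta}^{-1}\le2\Phi$. Also
$\tr B_{\Delta}^{-1}-\tr B^{-1}\le\Delta\tr B_{\Delta}^{-2}$. Hence the
Sherman-Morrison formula gives
\[
\tr(B_{\Delta}+xx^{T})^{-1}\le\tr B^{-1}+\Delta\tr B_{\Delta}^{-2}
-\frac{x^{T}B_{\Delta}^{-2}x}{1+x^{T}B_{\Delta}^{-1}x}.
\]
By Lemma~\ref{lem:sb}, the numerator of the last term is at least
$a_{1}^{2q}\tr B_{\Delta}^{-2}$ with probability at least $\theta^{q}$.
By Markov's inequality, the denominator exceeds $5\Phi/\theta^{q}$ with
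probability at most $\theta^{q}/2$. So with probability at least
$\theta^{q}/2\ge c_{1}$ the fraction is at least
$\Delta\tr B_{\Delta}^{-2}$.
\end{proof}

\begin{thm}\label{thm:smin}
Let the entries be $\theta$-admissible and let $p=m-\theta^{1-q}r>0$. For
all sizes $M_{i}$ and every $Q\in\RR^{M\times r}$ with orthonormal
columns,
\[
\PP\Big\{\sigma_{\min}(R^{T}Q)\ge c\,\frac{p}{\sqrt{m}}\Big\}
\ge1-C\exp(-cp^{2}/m).
\]
In particular, for signs,
$\sigma_{\min}(R^{T}Q)\ge c\,(\sqrt{m}-\sqrt{2^{q-1}r})$ with this
probability.
\end{thm}

\begin{proof}
By adjusting $C$ we may assume that $p^{2}/m$ exceeds any given constant.
Then $p\ge p^{2}/m\ge6$, and $z_{0}=c_{1}^{2}p/24$ satisfies the
hypothesis of Lemma~\ref{lem:resolvent}. Let $\lambda=z_{0}/\varphi$ and
$\Phi=2\varphi$. Outside an event of probability $\exp(-cp^{2}/m)$, the
matrix $B=G'+\lambda I$ satisfies $\tr B^{-1}\le\Phi$. Condition on a
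first batch for which this holds.

Add the remaining $\lfloor p/2\rfloor\ge p/3$ matrices $x_{i}x_{i}^{T}$
to $B$ one at a time. Whenever the event of Lemma~\ref{lem:barrier}
occurs, also subtract $(c_{1}/\Phi)I$ and call the step a success. After
every step, successful or not, $B$ is positive definite and
$\tr B^{-1}\le\Phi$. Each step succeeds with conditional probability at
least $c_{1}$. By comparison with a binomial variable and Chernoff's
bound, there are at least $c_{1}p/6$ successes, except with probability
$\exp(-c_{1}p/24)\le\exp(-cp^{2}/m)$. The total amount subtracted is then
at least $c_{1}^{2}p/(12\varphi)=2\lambda$. Therefore
$G+\lambda I-2\lambda I$ is positive definite, and
$\sigma_{\min}(R^{T}Q)^{2}\ge\lambda=cp^{2}/m$. The last assertion
follows from $p/\sqrt{m}\ge\sqrt{m}-\sqrt{r/\rho}$.
\end{proof}

\begin{rem}
The theorem also bounds the conditioning of the randomized ALS matrix
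$R^{T}A$. Let $\kappa_{F}(A)=\nm{A}_{F}/\sigma_{\min}(A)$. We have
$\sigma_{\min}(R^{T}A)\ge\sigma_{\min}(R^{T}Q)\,\sigma_{\min}(A)$ and
$\EE\nm{R^{T}A}_{F}^{2}=m\nm{A}_{F}^{2}$. So with probability at least
$1-\delta-C\exp(-cp^{2}/m)$,
\[
\kappa_{F}(R^{T}A)\le C\delta^{-1/2}\,\frac{m}{p}\,\kappa_{F}(A).
\]
\end{rem}

\subsection{Accuracy of the randomized ALS step}

For $t>0$ define
\[
\Psi(t)=r+t+t^{q}\min\Big\{1,\frac{(r+t)\,t^{q-1}}{m}\Big\}.
\]
This function is increasing, and
\begin{equation}
\Psi(\gamma t)\le\gamma^{2q}\Psi(t)\qquad(\gamma\ge1).\label{eq:doubling}
\end{equation}
Its last term accounts for the few rows in which $y_{i}$ is very large.
The minimum reflects two ways of bounding their effect: directly, or
through \eqref{eq:selfnorm}, which exploits the fact that a large $x_{i}$
also enlarges $G$. We can now prove the main result.

\begin{thm}\label{thm:main}
Let $q\ge2$, let the entries be $\theta$-admissible, and suppose that
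$p=m-\theta^{1-q}r>0$; for signs, $p=m-2^{q-1}r$. For all sizes $M_{i}$,
every $A\in\RR^{M\times r}$ of rank $r$, every $W\in\RR^{M\times N}$ and
every $1\le t\le cp^{2}/m$, with probability at least $1-e^{-t}$ the
matrix $R^{T}A$ has rank $r$ and
\[
\nm{A\hat{X}-W}_{F}^{2}\le\Big(1+C\,\frac{m\,\Psi(t)}{p^{2}}\Big)
\nm{AX_{*}-W}_{F}^{2}.
\]
\end{thm}

\begin{proof}
If $c$ is small enough, Theorem~\ref{thm:smin} shows that
\begin{equation}
\nm{G^{-1}}\le Cm/p^{2}\label{eq:Ginv}
\end{equation}
with probability at least $1-e^{-t}/2$. We prove that for every $t\ge1$,
outside an event of probability $3e^{-t}$, \eqref{eq:Ginv} implies
$\Ex\le Cm\Psi(t)/p^{2}$. Applying this with $t+2$ in place of $t$ and
using \eqref{eq:doubling} gives the theorem, because $3e^{-2}<1/2$. We
abbreviate $\Psi=\Psi(t)$.

\emph{Truncation.} By Lemma~\ref{lem:moment} and Markov's inequality,
there is a constant $C_{1}$ such that for $s\ge2$ each of the
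inequalities
\begin{equation}
\nm{x_{i}}\le C_{1}(r+s)^{1/2}s^{(q-1)/2},\qquad
\nm{y_{i}}\le C_{1}s^{q/2}\label{eq:level}
\end{equation}
fails with probability at most $e^{-s}$. Let $\ell_{i}$ be the least
$s\ge2$ for which both hold. These variables satisfy the hypothesis of
Lemma~\ref{lem:levels}.

For $\tau\ge2$ put $Z_{i}=x_{i}y_{i}^{T}\one\{\ell_{i}\le\tau\}$. Then
$\nm{Z_{i}}_{F}\le C\sqrt{r}\,\tau^{q}$. The Cauchy-Schwarz inequality
and Lemma~\ref{lem:moment} with $s=4$ give
$\EE\nm{Z_{i}}_{F}^{2}\le Cr$ and, for $\nm{V}_{F}=1$,
\[
\EE\ip{x_{i}y_{i}^{T}}{V}^{2}
\le\big(\EE\nm{V^{T}x_{i}}^{4}\;\EE\nm{y_{i}}^{4}\big)^{1/2}\le C.
\]
Since $\EE x_{i}y_{i}^{T}=0$, the last bound also gives
$\nm{\EE Z_{i}}_{F}\le C\,\PP\{\ell_{i}>\tau\}^{1/2}\le Ce^{-\tau/2}$. By
Theorem~\ref{thm:Tal}, with probability at least $1-e^{-t}$,
\begin{equation}
\Big\Vert\sum_{i}Z_{i}\Big\Vert_{F}^{2}
\le C\big(m(r+t)+t^{2}r\tau^{2q}+m^{2}e^{-\tau}\big).\label{eq:bulk}
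\end{equation}

\emph{Case 1: $p\le m/2$ or $t^{q}\ge m$.} In the first situation
$r\ge\rho m/2$, and in the second the minimum in $\Psi$ equals one. In
both, $m+t^{q}\le C\Psi$. Lemma~\ref{lem:levels} with $\tau=0$ and
$\alpha=q$ gives $\sum_{i}\nm{y_{i}}^{2}\le C(m+t^{q})$. The claim
follows from \eqref{eq:excess}, \eqref{eq:selfnorm} and \eqref{eq:Ginv}.

In the remaining cases $p>m/2$ and $t^{q}<m$. Thus \eqref{eq:Ginv} gives
$\nm{G^{-1}}\le C/m$, and it suffices to show $\Ex\le C\Psi/m$.

\emph{Case 2: $(r+t)t^{q-1}\le m$.} Here $m\Psi=m(r+t)+(r+t)t^{2q-1}$.
Take $\tau=4\log(3m)$. Considering $t\ge\tau^{2q}$ and $t<\tau^{2q}$
separately, and using $q\ge2$, we find
\[
t^{2}\tau^{2q}\le t^{3}+\tau^{6q}\le t^{2q-1}+Cm.
\]
So the right side of \eqref{eq:bulk} is at most $Cm\Psi$. By
Lemma~\ref{lem:levels} with $\alpha=1$, the sum
$\ell=\sum_{\ell_{i}>\tau}\ell_{i}$ is at most $Ct$. Hence
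\eqref{eq:level} yields
\[
\sum_{\ell_{i}>\tau}\nm{x_{i}}\nm{y_{i}}
\le C\sum_{\ell_{i}>\tau}(r+\ell_{i})^{1/2}\ell_{i}^{q-1/2}
\le C(r+\ell)^{1/2}\ell^{q-1/2}\le C\sqrt{m\Psi}.
\]
Therefore $\nm{\sum_{i}x_{i}y_{i}^{T}}_{F}^{2}\le Cm\Psi$, and
\eqref{eq:excess} gives $\Ex\le C\Psi/m$.

\emph{Case 3: $(r+t)t^{q-1}>m$.} Here $\Psi=r+t+t^{q}$, so $\Psi\le3m$
and $m\le\Psi^{2}$. Take $\tau=4\log(9m/\Psi)\ge2$. Then
$r\tau^{2q}\le\Psi\tau^{2q}\le Cm$, $t^{2}\le\Psi$ and
$me^{-\tau/4}\le\Psi$. The right side of \eqref{eq:bulk} is again at most
$Cm\Psi$, and so $\nm{G^{-1}\sum_{i}Z_{i}}_{F}^{2}\le C\Psi/m$.
Lemma~\ref{lem:levels} with $\alpha=q$ gives
\[
\sum_{\ell_{i}>\tau}\nm{y_{i}}^{2}
\le C\big(\Psi+t^{q}+\log^{q}(8m)\big)\le C\Psi.
\]
Apply \eqref{eq:selfnorm} with $J=\{i:\ell_{i}>\tau\}$ and use the
triangle inequality in \eqref{eq:excess} to obtain $\Ex\le C\Psi/m$.

Each case used Lemma~\ref{lem:levels} once and \eqref{eq:bulk} at most
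once, so the exceptional probability is at most $3e^{-t}$.
\end{proof}

\section{Examples}\label{sec:examples}

Until Section~\ref{sub:other} the entries are signs, so $\rho=2^{1-q}$
and $p=m-2^{q-1}r$. Let $u=(e_{1}-e_{2})/\sqrt{2}$ and
$\bar{u}=u^{\otimes(q-1)}$. For the column
$v_{i}=\xi_{1}\otimes\dots\otimes\xi_{q}$ of $R$, put
$\omega_{i}=\prod_{j<q}\ip{u}{\xi_{j}}$. We call the index $i$
\emph{active} if $\omega_{i}\ne0$, in which case $\omega_{i}^{2}=1/\rho$.
The number $n$ of active indices is binomial with parameters $m$ and
$\rho$.

\subsection{Loss of rank}

That sign vectors often annihilate products of vectors such as $u$ is the
familiar weakness of discrete Khatri-Rao sketches \cite{MSW,CEMT}. The
next lemma shows that it accounts for both the threshold and the failure
probability in Theorem~\ref{thm:smin}.

\begin{lem}\label{lem:rank}
Let $A$ have the columns $\bar{u}\otimes e_{j}$, $1\le j\le r$. For all
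$m$ and $r$,
\[
\PP\{\rank(R^{T}A)<r\}\ge\exp\big(-C(1+p_{+}^{2}/m)\big),
\qquad p_{+}=\max\{p,0\}.
\]
If $m\le(1-\eta)2^{q-1}r$ with $0<\eta<1$, this probability is at least
$1-\exp(-2\rho\eta^{2}r)$.
\end{lem}

\begin{proof}
Inactive rows of $R^{T}A$ vanish, so it suffices to bound $\PP\{n<r\}$
from below. The second assertion follows from Hoeffding's inequality. For
the first, recall that a binomial median lies between the floor and the
ceiling of the mean. Let $\rho'=(r-1)/m$. If $\rho'\ge\rho$, then
$\PP\{n<r\}\ge1/2$. Otherwise the event $n<r$ has probability at least
$1/2$ under the binomial law with parameter $\rho'$. The Cauchy-Schwarz
inequality, applied with the likelihood ratio of the two laws, gives
\[
\frac14\le\PP\{n<r\}
\Big(1+\frac{(\rho-\rho')^{2}}{\rho(1-\rho)}\Big)^{m}.
\]
It remains to note that $0<m(\rho-\rho')=\rho p+1\le p_{+}+1$.
\end{proof}

\subsection{Three least squares problems}\label{sub:three}

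Let each direction have size $2+(r+1)L$. Divide the coordinates other
than the first two into $r+1$ blocks of length $L$, and let
$w_{0},\dots,w_{r}$ be the normalized indicator vectors of the blocks.
The vectors $u,w_{0},\dots,w_{r}$ are orthonormal, and their inner
products with $\xi$ are independent. As $L\to\infty$ each
$\ip{w_{j}}{\xi}$ converges in distribution to a standard Gaussian.

Below, $b$ and the columns of $A$ are fixed linear combinations of tensor
products of these vectors. So $\Ex$ is a function of $R^{T}[A\ b]$ that
does not depend on $L$, and each set $\{\eta<\Ex<\infty\}$ is open. By
the portmanteau theorem, the lower limit of its probability as
$L\to\infty$ is at least its probability in the \emph{limit model}, where
all the $\ip{w_{j}}{\xi}$ are replaced by independent standard Gaussians.
In this subsection we work in the limit model.

Assume that $p>0$ and $1\le s\le cp^{2}/m$ with $c$ small. Then $s\le m$,
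and $p$ and $m$ are large. By Chebyshev's inequality,
\begin{equation}
|n-\rho m|\le\rho p,\qquad\text{that is,}\qquad r\le n\le r+2\rho p,
\label{eq:n}
\end{equation}
with probability at least $1/2$. We use two elementary facts. First, a
$\chi_{k}^{2}$ variable lies in $[k/4,4k]$ with probability bounded below
uniformly in $k$. Requiring one squared coordinate to lie in $[s,4s]$, we
deduce
\begin{equation}
\PP\{(r+s)/8\le\chi_{r}^{2}\le4(r+s)\}\ge e^{-Cs}.\label{eq:chi}
\end{equation}
Second, if $H\in\RR^{n\times k}$ and $h\in\RR^{n}$ have i.i.d.\ centered
Gaussian entries and $n\ge k$, the inverse Wishart law gives
\begin{equation}
\nm{H^{\dagger}h}^{2}\sim\chi_{k}^{2}/\chi_{n-k+1}^{2},\label{eq:wishart}
\end{equation}
with independent numerator and denominator.

\subsubsection*{A Gaussian problem}

Let $A$ have the columns $\bar{u}\otimes w_{j}$, $1\le j\le r$, and let
$b=\bar{u}\otimes w_{0}$. Given the $\omega_{i}$, the nonzero rows of
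$R^{T}[A\ b]$ form an $n\times(r+1)$ matrix with i.i.d.\ centered
Gaussian entries. By \eqref{eq:excess} and \eqref{eq:wishart}, on the
event \eqref{eq:n} the excess has the conditional law
$\chi_{r}^{2}/\chi_{n-r+1}^{2}$. With \eqref{eq:chi} we obtain
\begin{equation}
\PP\{c(r+s)/m<\Ex<\infty\}\ge e^{-Cs}.\label{eq:ex1}
\end{equation}

\subsubsection*{A problem with one dominant row}

Let $A$ have the columns $w_{1}^{\otimes(q-1)}\otimes w_{j}$,
$1\le j\le r$, and let $b=w_{0}^{\otimes q}$. We may take $Q=A$, and
$E=b$. Then $x_{i}$ is a standard Gaussian vector in $\RR^{r}$ multiplied
by $q-1$ standard Gaussian scalars, and $y_{i}$ is a product of $q$
standard Gaussian scalars. All these factors are independent, and $G$ is
almost surely invertible.

Let $\mu=\min\{m,(r+s)s^{q-1}\}$ and $\nu=(\mu/(r+s))^{1/(q-1)}$. Since
$r+s\le2m$, we have $1/2\le\nu\le s$. Require that each scalar factor of
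$x_{1}$ have its square in $[\nu,4\nu]$, that the squared norm of the
vector factor lie in the interval in \eqref{eq:chi}, and that each factor
of $y_{1}$ have square at least $s$. This event has probability at least
$e^{-Cs}$, and on it
\[
c\mu\le\nm{x_{1}}^{2}\le C\mu,\qquad y_{1}^{2}\ge s^{q}.
\]
By Markov's inequality, $\sum_{i\ge2}\ip{x_{i}}{x_{1}}^{2}\le
2m\nm{x_{1}}^{2}$ with conditional probability at least $1/2$. In that
case $x_{1}^{T}Gx_{1}\le Cm\nm{x_{1}}^{2}$, and
\[
\nm{x_{1}}^{4}\le(x_{1}^{T}G^{-1}x_{1})(x_{1}^{T}Gx_{1})
\le Cm\,\nm{G^{-1}x_{1}}\,\nm{x_{1}}^{3}.
\]
Thus $\nm{G^{-1}x_{1}}^{2}\ge c\mu/m^{2}$. Finally, the sign of $y_{1}$
is independent of $|y_{1}|$, of the other $y_{i}$, and of all the
$x_{i}$. For at least one of its two values, \eqref{eq:excess} is at
least $y_{1}^{2}\nm{G^{-1}x_{1}}^{2}$. Hence
\begin{equation}
\PP\Big\{c\,\frac{s^{q}}{m}\min\Big\{1,\frac{(r+s)s^{q-1}}{m}\Big\}
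<\Ex<\infty\Big\}\ge e^{-Cs}.\label{eq:ex2}
\end{equation}

\subsubsection*{A problem near the threshold}

Suppose now that $p\le m/2$, so that $r\ge\rho m/2\ge2$. In this example
the inactive rows force a large error in one coefficient, and the nearly
square system of active rows amplifies it. Let $b=w_{0}^{\otimes q}$, and
let $A$ have the columns
\[
\bar{u}\otimes w_{1},\ \dots,\ \bar{u}\otimes w_{r-1},\qquad
\bar{u}\otimes w_{r}+\tau b,
\]
with a deterministic $\tau>0$ chosen below. Write $R^{T}b=y$ and
$R^{T}A=[H\ \ h+\tau y]$. Given the $\omega_{i}$, the matrix
$H\in\RR^{m\times(r-1)}$ and the vector $h$ vanish in the inactive rows
and have i.i.d.\ $N(0,1/\rho)$ entries in the active rows. The vector $y$
is independent of $\omega$, $H$ and $h$. Let $\Pi$ be the orthogonal
projection onto the orthogonal complement of the range of $H$.

Condition on $\omega_{i}$ that satisfy \eqref{eq:n}. Then
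$n\le\rho(m+p)\le3m/4$, so at least $m/4$ rows are inactive. One of them
has $y_{i}^{2}\ge s^{q}$ with probability at least $e^{-Cs}$.
Independently, by Chebyshev's inequality, the $y_{i}^{2}$ in the other
inactive rows sum to at least $cm$ with probability at least $1/2$. So
with probability at least $e^{-Cs}$,
\begin{equation}
\nm{\Pi y}^{2}\ge\sum_{i\text{ inactive}}y_{i}^{2}
\ge c\,(m+s^{q})=:\Lambda.\label{eq:Lambda}
\end{equation}
Given $H$, the vectors $\Pi h$ and $H^{\dagger}h$ are independent
centered Gaussian vectors, and $\rho\nm{\Pi h}^{2}\sim\chi_{n-r+1}^{2}$.
Use this, \eqref{eq:wishart} with $k=r-1$, and $n-r+2\le2p$. With
probability at least $c$, independently of $y$,
\begin{equation}
\nm{\Pi h}^{2}\le4p/\rho,\qquad\nm{H^{\dagger}h}^{2}\ge c\,r/p.
\label{eq:h}
\end{equation}

Choose $\tau^{2}=16p/(\rho\Lambda)$. When \eqref{eq:Lambda} and
\eqref{eq:h} hold, $\nm{\Pi h}\le\frac12\tau\nm{\Pi y}$. Then $R^{T}A$
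almost surely has full rank, and the last entry of $\hat{X}$ is
\[
\alpha=\frac{\ip{\Pi h+\tau\Pi y}{\Pi y}}{\nm{\Pi h+\tau\Pi y}^{2}}
\ge\frac{2}{9\tau}.
\]
The other entries form the vector
$z=-\alpha H^{\dagger}h+(1-\alpha\tau)H^{\dagger}y$. Given $H$, $y$ and
$\Pi h$, the number $\alpha$ is fixed and $H^{\dagger}h$ is symmetric.
Changing the sign of $H^{\dagger}h$ does not affect \eqref{eq:Lambda} or
\eqref{eq:h}. So, at the cost of a factor $1/2$ in probability,
\[
\nm{z}^{2}\ge\alpha^{2}\nm{H^{\dagger}h}^{2}\ge c\,\Lambda r/p^{2}.
\]
The columns of $A$ are orthogonal, and the first $r-1$ of them are unit
vectors orthogonal to $b$. Hence the first $r-1$ entries of $X_{*}$
vanish, and $\nm{A(\hat{X}-X_{*})}\ge\nm{z}$. Also
$0<\nm{AX_{*}-b}\le1$. Therefore $\Ex\ge\nm{z}^{2}$, and
\begin{equation}
\PP\{c\,m(m+s^{q})/p^{2}<\Ex<\infty\}\ge e^{-Cs}.\label{eq:ex3}
\end{equation}

\subsection{Optimality of the error bound}

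Together the three problems match Theorem~\ref{thm:main}, and they do so
on the event that the projected matrix has full rank.

\begin{thm}\label{thm:lower}
Let $q\ge2$ and let the entries be signs. There are $c,t_{0}>0$,
depending only on $q$, with the following property. If
$p=m-2^{q-1}r>0$ and $t_{0}\le t\le cp^{2}/m$, then there are sizes
$M_{i}$, a matrix $A\in\RR^{M\times r}$ of rank $r$ and a vector
$b\in\RR^{M}$ for which
\[
\PP\Big\{c\,\frac{m\,\Psi(t)}{p^{2}}<\Ex<\infty\Big\}\ge e^{-t}.
\]
If $m>2^{q}r$, then $b$ and all columns of $A$ can be taken to be
rank-one tensors.
\end{thm}

\begin{proof}
Let $C_{2}\ge1$ be a common constant for the exponents in \eqref{eq:ex1},
\eqref{eq:ex2} and \eqref{eq:ex3}. Put $t_{0}=2C_{2}$ and $s=t/t_{0}$. If
$m>2^{q}r$, then $p>m/2$ and $m/p^{2}\le4/m$; use whichever of
\eqref{eq:ex1} and \eqref{eq:ex2} gives the larger error. Otherwise
$p\le m/2$; use \eqref{eq:ex3} and $\Psi(s)\le2m+s^{q}$. In either case
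$cm\Psi(s)/p^{2}<\Ex<\infty$ with probability at least $e^{-t/2}$ in the
limit model, and hence with probability at least $e^{-t}$ for large $L$.
By \eqref{eq:doubling}, $\Psi(s)\ge c\Psi(t)$.
\end{proof}

\begin{cor}\label{cor:rows}
Let the entries be signs, let $0<\varepsilon\le1$ and $t\ge1$, and define
$m_{*}$ by \eqref{eq:mstar}. If $m\ge Cm_{*}$, then
$\PP\{\Ex>\varepsilon\}\le e^{-t}$ for all sizes $M_{i}$, all $A$ of rank
$r$ and all $W$. Conversely, if this guarantee holds and $t\ge C$, then
$m\ge cm_{*}$.
\end{cor}

\begin{proof}
We have
\begin{equation}
\frac{\Psi(t)}{m}=\frac{r+t}{m}
+\min\Big\{\frac{t^{q}}{m},\frac{(r+t)t^{2q-1}}{m^{2}}\Big\}.
\label{eq:psi-m}
\end{equation}
If $m\ge Cm_{*}$ with $C$ large, then $p\ge m/2$ and $t\le cp^{2}/m$, and
\eqref{eq:psi-m} is at most $2\varepsilon/C$. Theorem~\ref{thm:main}
gives the first assertion.

Conversely, the guarantee and Lemma~\ref{lem:rank} imply
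$t\le C(1+p_{+}^{2}/m)$. For large $t$ this forces $p>0$ and
$t\le Cp^{2}/m$. So Theorem~\ref{thm:lower} applies with $\gamma t$ in
place of $t$, for a small constant $\gamma<1$. Since
$e^{-\gamma t}>e^{-t}$, we get
$\varepsilon\ge cm\Psi(\gamma t)/p^{2}\ge c\Psi(t)/m$. By
\eqref{eq:psi-m}, $m\ge cm_{*}$.
\end{proof}

\subsection{Other distributions}\label{sub:other}

We now turn to the choice of distribution, the question raised in
\cite{RDB}, and answer it as far as the threshold is concerned. Recall
$\theta_{0}$ from Lemma~\ref{lem:adm}.

\begin{thm}\label{thm:other}
Fix $q\ge2$ and $0<\eta<1$. In (a) and (b), let the entries be i.i.d.\
and sub-Gaussian with mean zero and variance one, and allow constants to
depend on $\eta$.

(a) If $m\ge(1+\eta)\theta_{0}^{1-q}r$, then for every $A$ of rank $r$,
every $W$ and $1\le t\le cm$, we have $\Ex\le C\Psi(t)/m$ with
probability at least $1-e^{-t}$.

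(b) If $m\le(1-\eta)\theta_{0}^{1-q}r$, there are sizes $M_{i}$ and a
matrix $A$ of rank $r$, whose columns are rank-one tensors, such that
$\rank(R^{T}A)<r$ with probability at least $1-e^{-cr}$.

(c) Let $R_{1},\dots,R_{q}$ have an arbitrary joint distribution with
entries in a fixed set of $k\ge2$ numbers. Let $M_{q}\ge r$ and
$M_{i}\ge2$ for $i<q$. If $\PP\{\rank(R^{T}A)=r\}\ge1-\delta$ for every
$A$ of rank $r$ whose columns are rank-one tensors, then
\[
m\ge(1-\delta)\,(1-1/k)^{1-q}\,r\prod_{i<q}(1-1/M_{i}).
\]
\end{thm}

\begin{proof}
For (a), choose $\theta<\theta_{0}$ with
$\theta^{1-q}\le(1+\eta/2)\theta_{0}^{1-q}$. Then $p\ge\eta m/4$, and
Lemma~\ref{lem:adm}(b) and Theorem~\ref{thm:main} apply.

For (b), choose $u\ne0$ with
$\PP\{\ip{u}{\xi}\ne0\}^{q-1}\le(1+\eta)\theta_{0}^{q-1}$, and let $A$
have the columns $u^{\otimes(q-1)}\otimes e_{j}$. The number of nonzero
rows of $R^{T}A$ is binomial with mean at most $(1-\eta^{2})r$.
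Hoeffding's inequality gives the claim.

For (c) we average as in Plotkin's bound for codes. For each $i<q$ let
$u_{i}=e_{j}-e_{j'}$, where $(j,j')$ is a uniformly random pair of
distinct indices, chosen independently for each $i$ and independently of
$R$. A fixed vector in $\RR^{M_{i}}$ with at most $k$ distinct values has
unequal entries in at most $(1-1/k)M_{i}^{2}$ ordered pairs of positions.
Its inner product with $u_{i}$ is therefore nonzero with probability at
most $(1-1/k)/(1-1/M_{i})$. Let $A$ have the columns
$u_{1}\otimes\dots\otimes u_{q-1}\otimes e_{j}$, $1\le j\le r$. Counting
nonzero rows,
\[
(1-\delta)r\le\EE\rank(R^{T}A)\le m\prod_{i<q}\frac{1-1/k}{1-1/M_{i}}.
\qedhere
\]
\end{proof}

\begin{rem}
Conditioning on all but one entry of $\xi$ shows that $1-\theta_{0}$ is
at most the largest atom of the distribution. So $\theta_{0}=1$ for
distributions without atoms. For the uniform distribution on $k$ points
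this bound and the choice $u=e_{1}-e_{2}$ give $\theta_{0}=1-1/k$. By (a)
and (c), independent uniform entries have the lowest threshold among all
constructions over a $k$-element alphabet, in the limit of large sizes
and small failure probability. With $k=q$ values the threshold ratio
$(1-1/q)^{1-q}$ is already less than $e$.
\end{rem}

\section{Discussion and conclusions}\label{sec:discussion}

For a tensor with $d\ge3$ directions, a randomized ALS step with sign
vectors has worst-case oversampling threshold $m/r=2^{d-2}$.
Theorem~\ref{thm:main} applies as soon as $m$ exceeds $2^{d-2}r$ by a
constant multiple of $\sqrt{r}$, and by Lemma~\ref{lem:rank} a margin of
this order is needed to make the failure probability small. Compared with
\eqref{eq:RDB}, the bound is free of the sizes of the directions, proves
full rank instead of assuming it, decays like $r/m$ instead of
$\sqrt{r/m}$, and covers all right-hand sides of an ALS update at once.
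Near the threshold the worst-case excess grows like $(r/p)^{2}$, whereas
for an unstructured Gaussian projection it grows only like the first
power of $r/(m-r)$.

Several limitations remain. The threshold is exact for every $q$, but we
have not optimized the dependence of the other constants on $q$. The
examples of Section~\ref{sub:three} use large sizes $M_{i}$, and smaller
errors are possible for short directions or particular data. The example
near the threshold has one column of separation rank two. It shows
sharpness in the setting of \cite[Theorem 12]{RDB}, but we do not know
whether the same rate occurs there when every column of $A$ has rank one.
Finally, as in that theorem, $A$ and $W$ must be independent of $R$. The
results apply to successive ALS steps when a new $R$ is drawn for each
step, and they make no claim about the global convergence of the
iteration.

\section{Appendix A}

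\begin{proof}[Proof of Lemma~\ref{lem:adm}]
(a) We take $a=1/4$. If $|u_{j}|\ge1/4$ for some $j$, fix all other
signs. At least one value of the $j$-th sign gives
$|\ip{u}{\xi}|\ge1/4$. Otherwise $\sum_{j}|u_{j}|^{3}\le1/4$. The
Berry-Esseen theorem with constant $0.56$ \cite{She} then shows that the
distribution function of $\ip{u}{\xi}$ is uniformly within $0.14$ of the
standard Gaussian one. Hence
$\PP\{|\ip{u}{\xi}|<1/4\}\le1/(2\sqrt{2\pi})+0.28<1/2$.

(b) The fourth moments of $\ip{u}{\xi}$ are bounded uniformly over unit
vectors, so $\theta_{0}>0$ by the Paley-Zygmund inequality. Suppose that
admissibility fails for some $\theta<\theta_{0}$. Then there are unit
vectors $u^{(k)}$ with $\PP\{|\ip{u^{(k)}}{\xi}|<1/k\}>1-\theta$. Order
their entries by decreasing absolute value, pad them with zeros, and pass
to a subsequence that converges entrywise to some $u\in\ell_{2}$. Since
$|u_{j}^{(k)}|\le j^{-1/2}$, Lindeberg's theorem, applied to the tails of
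the sums, shows that $\ip{u^{(k)}}{\xi}$ converges in distribution to
\[
Z=\sum_{j}u_{j}\xi(j)+(1-\nm{u}^{2})^{1/2}g,
\]
where $g$ is an independent standard Gaussian. By the portmanteau
theorem, $\PP\{Z=0\}\ge1-\theta>0$. This forces $\nm{u}=1$. By a
classical theorem of L\'evy, a convergent series of independent variables
has no atoms if the product of the largest atoms of its terms is zero. So
$u$ has finite support. But then $\PP\{Z\ne0\}\ge\theta_{0}>\theta$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $g,g_{1},\dots,g_{q}$ be independent standard Gaussian vectors of
suitable lengths. For every $u$,
\[
\nm{\ip{u}{\xi}}_{L_{s}}\le C\sqrt{s}\,\nm{u}
\le C\nm{\ip{u}{g}}_{L_{s}}.
\]
Also $\nm{z}^{s}$ equals $\EE|\ip{z}{g}|^{s}$ up to a factor that depends
only on $s$. In the multilinear form $\ip{Tv}{g}$, replace the $\xi_{i}$
by $g_{i}$ one at a time. This gives
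$\EE\nm{Tv}^{s}\le C^{s}\,\EE\nm{T(g_{1}\otimes\dots\otimes g_{q})}^{s}$.

For $0\le j\le q$, let $F_{j}$ be the Frobenius norm of the map
$z\mapsto T(z\otimes g_{j+1}\otimes\dots\otimes g_{q})$ on
$\RR^{M_{1}\cdots M_{j}}$. Let $N_{j}\le F_{j}$ be the largest norm of
its value at a tensor product of $j$ unit vectors. Thus
$N_{0}=\nm{T(g_{1}\otimes\dots\otimes g_{q})}$, $N_{q}\le\nm{T}$ and
$F_{q}=\nm{T}_{F}$. As functions of $g_{j+1}$, both $F_{j}$ and $N_{j}$
are seminorms with mean at most $F_{j+1}$. Their Lipschitz constants are
at most $F_{j+1}$ and $N_{j+1}$, respectively. Gaussian concentration,
applied conditionally on $g_{j+2},\dots,g_{q}$, gives
\[
\nm{F_{j}}_{L_{s}}\le C\sqrt{s}\,\nm{F_{j+1}}_{L_{s}},\qquad
\nm{N_{j}}_{L_{s}}\le\nm{F_{j+1}}_{L_{s}}+C\sqrt{s}\,\nm{N_{j+1}}_{L_{s}}.
\]
Iterating,
$\nm{N_{0}}_{L_{s}}\le q(C\sqrt{s})^{q-1}\nm{T}_{F}+(C\sqrt{s})^{q}\nm{T}$.
\end{proof}

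\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $t'=t+\log(8m)$. With probability at least $1-e^{-t}$, all $\ell_{i}$
are at most $t'$. Put $U_{i}=\ell_{i}^{\alpha}\one\{\tau<\ell_{i}\le t'\}$
and $\mu=(t')^{1-\alpha}/2$, so that $\mu U_{i}\le\ell_{i}/2$. From
$e^{z}\le1+ze^{z}$ we get
\[
\EE e^{\mu U_{i}}
\le1+\mu e^{-\tau/4}\,\EE\big[\ell_{i}^{\alpha}e^{3\ell_{i}/4}\big]
\le\exp(C_{\alpha}\mu e^{-\tau/4}).
\]
By Markov's inequality,
$\sum_{i}U_{i}\le C_{\alpha}me^{-\tau/4}+t/\mu$ with probability at least
$1-e^{-t}$.
\end{proof}

\end{document}
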